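# Sums Are Easier to Explain Than Maxima: The Cost of Faithful Rule Extraction

Claude

*Autonomous unpublished manuscript*

## Abstract

A Datalog program is faithful to a rule learning model if it derives exactly the facts that the model predicts. Neural-LP, which sums the weights of paths, has no faithful program in general. Max-Neural-LP, which takes their maximum, always has one, but the known program is exponential in the model's depth $L$. We study the cost of faithfulness over a given set of constants, measured by the size of the ground program and of its proof trees, and find that the comparison between the two models is reversed. From any Neural-LP model with nonnegative rational weights, one can extract in polynomial time a faithful program with quasi-polynomial proof trees. For max-Neural-LP, faithful programs with such proof trees have worst-case size $2^{\tilde\Theta(\sqrt L)}$, even with auxiliary predicates and recursion. Behind this lie two results on monotone circuits: deciding whether an acyclic graph has at least $K$ paths takes polylogarithmic depth, whereas deciding whether it has a path of weighted length at most $K$ requires polynomial depth.

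## 1 Introduction

Datalog (Abiteboul, Hull, and Vianu 1995) is an attractive target for learning on knowledge graphs because it offers two kinds of explanation. A program describes a transformation of datasets as a whole, and a proof tree shows why one particular fact is derived. Both lose their value if they are exponentially large.

*Differentiable rule learners* such as Neural-LP (Yang, Yang, and Cohen 2017) and DRUM (Sadeghian et al. 2019) score a fact by summing the weights of the paths of length at most $L$ between its constants. Tena Cucala, Cuenca Grau, and Motik (2022) asked when such a model has a *faithful* program. They showed that Neural-LP can count paths, which no Datalog program can do on all datasets. They therefore proposed max-Neural-LP, which replaces the sum with a maximum and always has a faithful program.

*Later work on faithful extraction* covers more models. Wang et al. (2024) treat DRUM using an extension of Datalog with inequalities, and there are analogous results for monotonic graph neural networks (Tena Cucala et al. 2023; Morris, Tena Cucala, and Cuenca Grau 2025). These constructions enumerate rule bodies. So does the algorithm for max-Neural-LP, which can return $\delta^L$ rules over $\delta$ predicates.

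Such a blow-up might be an artefact of the rule format. For example, the $\delta^L$ rules that accept all paths of length $L$ can be replaced by $\delta L$ rules with auxiliary predicates. Moreover, Tena Cucala, Cuenca Grau, and Motik (2022) describe every model by polynomially many *weighted* rules of this kind. The feasibility of faithful extraction thus depends on whether the weights can be removed while both the program and its proofs stay small.

We answer this question for both models. In Section 2 we measure a program by the size $S$ of its grounding over a given set of constants, and by the size $F$ of the proof trees it needs. Some restriction on the datasets is unavoidable for Neural-LP, and fixing the constants only strengthens lower bounds.

In Section 3 we show that sums are cheap. Given a Neural-LP model and a set of constants, of total size $n$, we compute in polynomial time a faithful program with $F=n^{O(\log n)}$. It uses no negation, inequality, arithmetic, or aggregation.

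In Section 4 we prove our main result: maxima are expensive. For some max-Neural-LP models with two predicates, every faithful program satisfies
$$\log S\cdot\log F=\Omega\big(\sqrt{L\log L}\big).$$
In Section 5 we show that the square root is the right answer. Every max-Neural-LP model has a faithful program with polynomial proof trees and $S=2^{\tilde O(\sqrt L)}$, where $\tilde O$ hides polylogarithmic factors.

To the best of our knowledge, the underlying depth bounds are also new in circuit complexity. Unweighted reachability has monotone depth $\Theta(\log^2 n)$ (Karchmer and Wigderson 1990), and weighted threshold functions have monotone depth $O(\log^2 n)$ (Beimel and Weinreb 2006). We show that their most basic combination, the shortest path problem, needs depth $n^{\Omega(1)}$. Methods that also bound randomised communication, such as that of Raz and Wigderson (1992), cannot prove this, because our communication game has cheap randomised protocols. The closest earlier lower bound is by de Rezende et al. (2020). They separate monotone real formulas from monotone Boolean formulas by a rank argument, for a function built from pebbling formulas.

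## 2 Background

Logarithms are in base two, and $[n]=\{1,\dots,n\}$.

**Datalog.** We fix binary *signature* predicates $R_1,\dots,R_\delta$. A *dataset* is a finite set of facts over them. A *program* is a finite set of safe, negation-free rules, which may use constants, recursion, and auxiliary predicates of any arity. Signature predicates occur only in rule bodies, and predictions are reported using output predicates $R'_1,\dots,R'_\delta$.

A *proof tree* from a dataset $D$ is a finite tree of facts in which each node either is a leaf belonging to $D$, or forms a rule instance together with its children. Proof trees correspond to unfoldings of the program into single rules over the signature.

**Neural-LP.** A model $\mathcal M=(\mathbf A,\mathbf B,\beta)$ of depth $L$ consists of tensors of dimensions $\delta\times\delta\times L$ and $\delta\times(L+1)\times(L+1)$, and a threshold. All our models are *regular*: these numbers are nonnegative.

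A *run* for a fact $R_h(c,c')$ consists of layers $0=\ell_0<\dots<\ell_r\le L$, indices $k_1,\dots,k_r\in[\delta]$, and constants $c'=d_0,\dots,d_r=c$, where $r\ge0$. It *uses* the facts $R_{k_i}(d_i,d_{i-1})$, and its *weight* is
$$b_{h,L+1,\ell_r+1}\prod_{i=1}^r a_{h,k_i,\ell_i}\, b_{h,\ell_i,\ell_{i-1}+1}.\tag{1}$$
The *score* of the fact on $D$ is the sum (in Neural-LP) or the maximum (in max-Neural-LP) of the weights of its runs that use only facts of $D$. It is zero if there are none. The fact belongs to $T_{\mathcal M}(D)$ if $c$ and $c'$ occur in $D$ and the score exceeds $\beta$. This agrees with the matrix definitions by Propositions 1 and 3 of Tena Cucala, Cuenca Grau, and Motik (2022).

**Definition 1.** *Let $C$ be a finite set of constants. A program is* $(S,F)$-faithful *to $\mathcal M$ over $C$ if both conditions below hold.*

1. *Its grounding over $C$ and its own constants has at most $S$ atom occurrences.*
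2. *For each dataset $D$ over $C$ and all $c,c'\in C$ and $h\in[\delta]$, the fact $R'_h(c,c')$ has a proof tree from $D$ with at most $F$ nodes if $R_h(c,c')\in T_{\mathcal M}(D)$, and no proof tree otherwise.*

Built-in tests on constants, such as inequality or order, disappear on grounding. Our lower bound therefore covers them as well.

**Monotone Circuits.** A monotone circuit is built from inputs, constants, and binary AND and OR gates. Its *AND-depth* is the largest number of AND gates on a path. A circuit whose inputs are facts is a ground program with one nullary atom per gate. If it has depth $\Delta$ and AND-depth $\Delta'$, its proof trees have $O((\Delta+1)2^{\Delta'})$ nodes.

**Games.** Let $\mathcal A$ and $\mathcal B$ be families of sets such that no member of $\mathcal A$ is contained in a member of $\mathcal B$. In the associated game, Alice receives $U\in\mathcal A$, Bob receives $U'\in\mathcal B$, and they must agree on an element of $U\setminus U'$. Karchmer and Wigderson (1990) showed that deterministic protocol trees for this game correspond to monotone formulas that accept $\mathcal A$ and reject $\mathcal B$. Alice's bits become OR gates, and Bob's bits become AND gates.

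## 3 Extracting Small Programs from Neural-LP

We work with a slightly more general kind of model.

**Definition 2.** *A* guarded graph *over a finite set $E$ is a directed acyclic multigraph with a source and a target. Each edge has a nonnegative rational weight and may have a* guard *in $E$. For $D\subseteq E$, let $f(D)$ be the sum, over the source–target paths whose guards all lie in $D$, of the product of the edge weights.*

Throughout this section, $n$ is the size of the binary encoding of $E$, the graph, and a rational threshold $\beta$. We put $m=|E|\ge1$.

### 3.1 Approximating Differences of Scores

Take two copies of the graph, and use three sets $D_1,D_2,D_3\subseteq E$ as follows. An edge with guard $e$ is present in the first copy if $e\in D_1$, and in the second copy if $e\in D_3$. If $e\in D_2$, an edge of the same weight leads from its tail in the first copy to its head in the second. Unguarded edges are present in both copies.

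Let $g(D_1,D_2,D_3)$ be the total weight of the paths from the first source to the second target. Splitting each path at its first guard outside $H$ gives
$$g(H,D\setminus H,D)=f(D)-f(H)\qquad\text{for }H\subseteq D.\tag{2}$$

**Lemma 1.** *For rational $0<\eta\le1/2$, there is a function $\tilde g$ with $(1-\eta)g\le\tilde g\le g$ that takes polynomially many values in $n/\eta$. For each such value $u$, a monotone circuit of depth $O(\log^2 n\cdot\log(n/\eta))$ and AND-depth $O(\log^2 n)$ decides $\tilde g\ge u$. These circuits can be computed in time polynomial in $n/\eta$.*

*Proof.* Delete the edges leaving the second target and give it a loop of weight one. Then $g$ is an entry of the $2^q$-th power of the weighted adjacency matrix, where $2n\le2^q<4n$. Repeated squaring computes it by a circuit of binary additions and multiplications with polynomial size, depth $\Delta=O(\log^2 n)$, and $q$ levels of multiplications. Each input is either zero or an edge weight. All positive gate values lie in $[2^{-w},2^w]$ for some $w$ polynomial in $n$.

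Round the value of every input and gate, if positive, down to an integer power of $1+\zeta$. By induction, the loss at any gate is at most a factor $(1+\zeta)^{(\Delta+1)2^q}$. Taking $1/\zeta=\lceil 4n(\Delta+1)/\eta\rceil$ gives the required accuracy and leaves $O(w/\zeta)$ possible values.

A rounded gate is nondecreasing in both arguments. Hence "the gate is at least $u$" is a disjunction, over suitable pairs $(u_1,u_2)$, of the conjunctions "the first argument is at least $u_1$ and the second is at least $u_2$". Each arithmetic gate thus adds $O(\log(n/\eta))$ to the depth and one to the AND-depth. □

### 3.2 From Approximate to Exact Comparison

Lemma 1 does not decide $f(D)>\beta$, because the two numbers can be exponentially close. We will compute the contribution of the influential elements of $D$ exactly, and approximate only the remainder.

The exact computation needs negation, which we remove with the pseudo-complements of Berkowitz (1982): if $|H|=k$, then $e\notin H$ is equivalent to the monotone condition $|H\setminus\{e\}|\ge k$. Beimel and Weinreb (2006) also proceed scale by scale, for linear functions.

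**Theorem 1.** *Given a guarded graph and $\beta$, one can compute in polynomial time a monotone circuit of depth $O(\log^3 n)$ and AND-depth $O(\log^2 n)$ that decides $f(D)>\beta$.*

*Proof.* Apply Lemma 1 with $\eta=1/(8(m+1)^2)$, and let $w$ be as in its proof. Let $\rho=m/(m+1)$ and $\tau_t=2^{w+1}\rho^t$. Let $T$ be the least $t$ with $\tau_t\le2^{-w-1}$, which is polynomial in $n$. We write $D-e$ for $D\setminus\{e\}$.

*Heavy elements.* The *influence* of $e$ is $\iota_e=f(D)-f(D-e)$. Define
$$H_t=\{e\in E\mid \tilde g(D-e,\;D\cap\{e\},\;D)\ge\tau_t\}.$$
Membership in $H_t$ is computed from $D$ by a monotone circuit, and $\emptyset=H_0\subseteq H_1\subseteq\dots\subseteq D$. By (2),
$$e\in H_t\ \Rightarrow\ \iota_e\ge\tau_t,\qquad e\notin H_t\ \Rightarrow\ \iota_e<\tau_t/(1-\eta).\tag{3}$$
A path counted in $f(D)-f(H_t)$ has a guard outside $H_t$, so
$$f(D)-f(H_t)\le\sum_{e\notin H_t}\iota_e\le2m\tau_t.\tag{4}$$
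We estimate $f(D-e)$ by
$$\phi_{t,e}=f(H_t-e)+\tilde g\big(H_t-e,\;(D\setminus H_t)-e,\;D-e\big).$$
Every path counted in $f(D-e)-f(H_t-e)$ is also counted in $f(D)-f(H_t)$. So (2) and (4) give
$$f(D-e)-2m\eta\tau_t\le\phi_{t,e}\le f(D-e).\tag{5}$$

*The circuit.* Consider a graph with a node *accept* and nodes $(t,k)$ for $0\le t\le T+m$ and $0\le k\le m$. Its edges carry the following tests.

- From $(t,k)$ to $(t',k')$ with $t<t'$: $|H_t|\ge k$, and at least $m-k'$ elements $e\in E$ satisfy $\phi_{t,e}>\beta-\tau_{t'}$.
- From $(t,k)$ to *accept*: $|H_t|\ge k$, and $f(H_t)>\beta$.

The condition $\phi_{t,e}>\beta-\tau_{t'}$ is the disjunction, over the values $u$ of $\tilde g$, of "$\tilde g\ge u$ and $f(H_t-e)>\beta-\tau_{t'}-u$". Integer matrix powering is in uniform $\mathrm{NC}^2$ (Cook 1985). Thus $f(H_t-e)$ and $f(H_t)$ can be compared with constants by polynomial-size circuits of depth $O(\log^2 n)$, with negations only at the inputs.

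Each test is therefore a monotone circuit in the statements $e\in D$, $e\in H_t$, and $e\notin H_t$. In the tests leaving $(t,k)$, replace each statement $e\notin H_t$ with $|H_t-e|\ge k$. The resulting circuits are monotone in $D$. They reject if $|H_t|<k$, and they evaluate the test correctly if $|H_t|=k$.

The final circuit checks whether *accept* is reachable from $(0,0)$ along edges whose circuits accept. Counting and reachability both have polynomial-size monotone circuits of depth $O(\log^2n)$, by divide and conquer. The claimed bounds follow.

*Soundness.* Assume $f(D)\le\beta$. We show that every reachable node $(t,k)$ satisfies $|H_t|\le k$. This holds for $(0,0)$. If it holds for $(t,k)$ and an outgoing edge is accepted, then $|H_t|=k$, so the test on that edge is true. The edge cannot lead to *accept*, because $f(H_t)\le f(D)\le\beta$. If it leads to $(t',k')$, then by (5) at least $m-k'$ elements satisfy $f(D-e)>\beta-\tau_{t'}$, and hence $\iota_e<\tau_{t'}$. By (3), $|H_{t'}|\le k'$.

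*Completeness.* Assume $f(D)>\beta$, and suppose that $(t,|H_t|)$ is reachable with $t<T$. Some $t'\in\{t+1,\dots,t+m+1\}$ satisfies $H_{t'}=H_{t'+1}$. Since $\rho^{m+1}\ge1/4$, we have $\tau_t\le4\tau_{t'}$. For each $e\notin H_{t'}$, (3) gives $\iota_e\le(\rho+2\eta)\tau_{t'}$, and then (5) gives
$$\phi_{t,e}>\beta-(\rho+2\eta+8m\eta)\tau_{t'}\ge\beta-\tau_{t'}.$$
So $(t',|H_{t'}|)$ is reachable. Repeating this, we reach $(t,|H_t|)$ for some $t\ge T$. Positive influences are at least $2^{-w}$, so by (3) all elements outside this $H_t$ have influence zero. By (4), $f(H_t)=f(D)>\beta$, and *accept* is reachable. □

**Corollary 1.** *Given a rational Neural-LP model $\mathcal M$ and a set of constants $C$, of total size $n$, one can compute in polynomial time a nonrecursive program that is $(n^{O(1)},n^{O(\log n)})$-faithful to $\mathcal M$ over $C$.*

*Proof.* For each fact $R_h(c,c')$ over $C$, build a guarded graph with a target and nodes $(\ell,d)$ for $0\le\ell\le L$ and $d\in C$. The source is $(0,c')$. For $\ell'<\ell$ and each $k$, an edge from $(\ell',d')$ to $(\ell,d)$ has weight $a_{h,k,\ell}\,b_{h,\ell,\ell'+1}$ and guard $R_k(d,d')$. An unguarded edge of weight $b_{h,L+1,\ell+1}$ leads from $(\ell,c)$ to the target.

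By (1), $f(D)$ is the score of the fact. Conjoin the circuit of Theorem 1 with disjunctions saying that $c$ and $c'$ occur in $D$, and read the result as a program. □

## 4 A Lower Bound for Max-Neural-LP

We now show that Corollary 1 fails for max-Neural-LP. We first prove a lower bound for a communication game, and then transfer it to programs.

### 4.1 A Sum of Maxima

Let $n$ be a sufficiently large power of two, and let
$$N=n^8,\qquad\kappa=\tfrac12 n\log n,\qquad m=40\kappa,\qquad K=\frac n2\sum_{r=1}^m2^r.$$
A set $U\subseteq[n]\times[N]\times[m]$ encodes $N$ binary numbers for each $j\in[n]$. Let
$$\operatorname{val}(U)=\sum_{j=1}^n\ \max_{i\in[N]}\ \sum_{r:\,(j,i,r)\in U}2^r.$$

**Theorem 2.** *Suppose that Alice receives $U$ with $\operatorname{val}(U)\ge K$ and Bob receives $U'$ with $\operatorname{val}(U')<K$. Every deterministic protocol that finds an element of $U\setminus U'$ sends more than $\kappa$ bits on some input.*

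The proof uses the following inputs. Let $\Gamma$ be the set of vectors in $\{0,1\}^n$ with exactly $n/2$ ones. A *matrix* is an element $u\in\Gamma^m$, viewed as having $n$ rows and $m$ columns. Row $j$ represents the number $\sum_r2^ru_{j,r}$, so the rows of every matrix sum to $K$.

Alice holds a matrix $u$ and a vector of *pointers* $x\in[N]^n$. Her set is
$$U^+(u,x)=\{(j,x_j,r)\mid u_{j,r}=1\},$$
which has value $K$.

Bob holds a matrix $v$ and a *table* $y\colon[n]\times[N]\to[m]$. His set $U^-(v,y)$ contains $(j,i,r)$ if and only if, for $p=y(j,i)$,
$$v_{j,p}=1\quad\text{and}\quad\big(\,r<p,\ \text{ or }\ r>p\text{ and }v_{j,r}=1\,\big).\tag{6}$$
The number encoded at $(j,i)$ is zero or is strictly smaller than row $j$ of $v$. Some row is nonzero, so Bob's set has value less than $K$.

Intuitively, $y(j,x_j)=p$ claims that row $j$ of $u$ is smaller than row $j$ of $v$, and that $p$ is the most significant position where they differ. Some claim must be false, since the matrices have the same sum. However, neither player knows the claims, so they have to be inspected row by row. We will make every inspected claim true, using a more significant position each time.

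### 4.2 Fixing Pointers

The next two lemmas adapt tools from query-to-communication lifting (Raz and McKenzie 1999; Göös, Pitassi, and Watson 2017), in the form given by Lovett et al. (2022).

We write $\mu(\cdot)$ for the density of a set in its ambient space. A nonempty set $X\subseteq[N]^n$ is *$d$-spread on $J\subseteq[n]$* if, for all $I\subseteq J$ and $\alpha\in[N]^I$, at most $d^{-|I|}|X|$ of its elements satisfy $x_I=\alpha$. A subset containing at least half of such a set is $(d/2)$-spread on $J$.

We use Janson's inequality (Janson, Łuczak, and Ruciński 2000, Chapter 2). Let $W$ be a random set whose elements are chosen independently, and let $(W_x)_x$ be a finite family of nonempty sets. Let $\lambda=\sum_x\Pr[W_x\subseteq W]$, and let $\Lambda$ be the sum of $\Pr[W_x\cup W_{x'}\subseteq W]$ over all ordered pairs with $W_x\cap W_{x'}\ne\emptyset$, including $x=x'$. Then $W$ contains no $W_x$ with probability at most $\exp(-\lambda^2/(2\Lambda))$.

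**Lemma 2.** *Let $X$ be $d$-spread on $J\ne\emptyset$ with $d\ge mn$, and let $\sigma^x\in[m]^J$ for each $x\in X$. Call a table $y$ bad if no $x\in X$ satisfies $y(j,x_j)=\sigma^x_j$ for all $j\in J$. The bad tables have density at most $\exp(-d/(4mn))$.*

*Proof.* Start from a uniformly random table. One cell at a time, replace its entry with a random subset of $[m]$ that contains each symbol independently with probability $1/m$. A cell now matches all the symbols it contains.

Each $x$ asks for at most one symbol from a given cell. So, given the other cells, either some $x$ is matched regardless of this cell, or a match occurs exactly when the cell contains a symbol from a certain set $P$. The latter has probability $|P|/m$ before the replacement and at most $|P|/m$ after it. The replacements therefore cannot decrease the probability of being bad.

Now apply Janson's inequality to the sets $W_x=\{(j,x_j,\sigma_j^x)\mid j\in J\}$. We have $\lambda=|X|m^{-|J|}$. Since $X$ is $d$-spread,
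$$\Lambda\le\lambda^2\sum_{\emptyset\ne I\subseteq J}(m/d)^{|I|}\le\lambda^2\big(e^{mn/d}-1\big)\le\lambda^2\cdot\frac{2mn}{d}.\qquad\square$$

**Lemma 3.** *Let $X$ be $(\sqrt N/2)$-spread on $J\neq\emptyset$, and let $Y$ be a set of tables with $\mu(Y)\ge2^{-9\kappa}$. There are $I\subseteq J$, $\alpha\in[N]^I$, and $X'\subseteq X$ such that:*

1. *all $x\in X'$ satisfy $x_I=\alpha$, the set $X'$ is $\sqrt N$-spread on $J\setminus I$, and $|X'|\ge\frac12N^{-|I|/2}|X|$;*
2. *for each $p\in[m]^I$, at least $(4nN)^{-|I|}|Y|$ tables $y\in Y$ satisfy $y(j,\alpha_j)=p_j$ for all $j\in I$.*

*Proof.* Let $X_1=X$. While $|X_i|\ge|X|/2$, choose an inclusion-maximal $I_i\subseteq J$ for which some $\alpha^i$ gives a set $X'_i=\{x\in X_i\mid x_{I_i}=\alpha^i\}$ of size at least $N^{-|I_i|/2}|X_i|$. The empty set qualifies, so $I_i$ exists. Put $X_{i+1}=X_i\setminus X'_i$. By maximality, each triple $(I_i,\alpha^i,X'_i)$ satisfies Property 1. The pairs $(I_i,\alpha^i)$ are distinct.

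Suppose that Property 2 fails for every $i$, as witnessed by $p^i$. Then no $I_i$ is empty. Delete from $Y$ every table that, for some $i$, satisfies $y(j,\alpha^i_j)=p^i_j$ for all $j\in I_i$. At most $(nN)^k$ pairs $(I,\alpha)$ have $|I|=k$, so the deleted fraction is at most $\sum_{k\ge1}4^{-k}=1/3$.

The union of the sets $X'_i$ contains at least half of $X$, so it is $(\sqrt N/4)$-spread on $J$. For $x\in X'_i$, let $\sigma^x$ be any extension of $p^i$ to $J$. Every remaining table is then bad for this union, and Lemma 2 gives
$$\tfrac23\cdot 2^{-9\kappa}\le\exp\Big(-\frac{\sqrt N}{16mn}\Big)=\exp\Big(-\frac{n^2}{320\log n}\Big).$$
This is false for large $n$. □

### 4.3 Making the Inspected Claims True

We keep many pairs of matrices that agree on their most significant columns. To make a claim true, we combine Alice's input from one pair with Bob's input from another. Keeping both players on a common set is reminiscent of the argument of Grigni and Sipser (1995).

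*Proof of Theorem 2.* Assume that some protocol always sends at most $\kappa$ bits. We follow a path through it. After $t$ bits we have:

- a set $Q\subseteq[n]$ of *committed* rows, with $\alpha_j\in[N]$ and $p_j\in[m]$ for each $j\in Q$;
- a number $s$ of *spent* columns and a set $Z\subseteq\Gamma^{m-s}$;
- for each $z\in Z$, an *Alice bundle* $(u^z,X^z)$ and a *Bob bundle* $(v^z,Y^z)$, where $u^z,v^z$ are matrices, $X^z\subseteq[N]^n$, and $Y^z$ is a set of tables.

The following invariants hold for all $z,z'\in Z$.

**(I1)** All inputs $(u^z,x)$ with $x\in X^z$ and $(v^z,y)$ with $y\in Y^z$ are consistent with the bits sent so far.

**(I2)** Each $x\in X^z$ has $x_j=\alpha_j$ for $j\in Q$. The set $X^z$ is $\sqrt N$-spread on $[n]\setminus Q$, and $|X^z|\ge4^{-t}N^{n-|Q|/2}$.

**(I3)** Each $y\in Y^z$ has $y(j,\alpha_j)=p_j$ for $j\in Q$, and $\mu(Y^z)\ge2^{-t}(4nN)^{-|Q|}$.

**(I4)** Columns $s+1,\dots,m$ of both $u^z$ and $v^z$ equal $z$. For each $j\in Q$, we have $p_j\le s$, $u^z_{j,p_j}=0$, $v^z_{j,p_j}=1$, and $u^z_{j,r}=v^{z'}_{j,r}$ whenever $p_j<r\le s$.

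**(I5)** $\mu(Z)\ge4^{-t}(24nN)^{-|Q|}(5/4)^{s-|Q|}$.

Initially, $t=s=0$, $Q=\emptyset$, $Z=\Gamma^m$, and $u^z=v^z=z$, while $X^z$ and $Y^z$ are the full spaces.

Since $|X^z|\le N^{n-|Q|}$, (I2) implies $N^{|Q|}\le2^{4t}$. As $t\le\kappa$ and $24n\le N$, it follows that
$$|Q|\le n/4\qquad\text{and}\qquad(24nN)^{|Q|}\le2^{8t}.\tag{7}$$
If the protocol has not ended, then $t+1\le\kappa$. We establish the invariants for $t+1$ in three steps.

*Step 1: the next bit.* For each $z$, choose a bit that the speaker sends on at least half of the inputs in the speaker's bundle, and restrict the bundle to those inputs. Keep the elements of $Z$ that chose the more popular bit. Now each $X^z$ is $(\sqrt N/2)$-spread on $[n]\setminus Q$, and $\mu(Y^z)\ge2^{-9t-1}\ge2^{-9\kappa}$.

*Step 2: fixing pointers.* Apply Lemma 3 to each pair $X^z,Y^z$ with $J=[n]\setminus Q$. The sum of $(4nN)^{-|I|}$ over all pairs $(I,\alpha)$ is less than two. Hence one pair $(I,\alpha)$ is returned for at least a fraction $\frac12(4nN)^{-|I|}$ of $Z$. Keep only these elements of $Z$, and replace each $X^z$ with the corresponding set $X'$.

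Then (I2), and hence (7), holds for $t+1$ and $Q^+=Q\cup I$. Every Bob bundle satisfies Property 2 of Lemma 3 for the common pair $(I,\alpha)$. Each of these statements, like (I1), concerns a single bundle. They therefore remain true when bundles are paired differently.

*Step 3: committing the rows in $I$.* We add the rows of $I$ to $Q$ one at a time, maintaining (I4) and
$$\mu(Z)\ge4^{-(t+1)}(4nN)^{-|Q^+|}\,6^{-|Q|}\,(5/4)^{s-|Q|}.\tag{8}$$
Inequality (8) holds after Step 2. By (7), its right-hand side is at least $2^{-10\kappa}(5/4)^{s-|Q|}$. Since $\mu(Z)\le1$, it forces $s\le32\kappa+n/4<m$. So an unspent column is always available.

Let $j\in I\setminus Q$ be the next row. Partition $\Gamma$ according to the entries in the rows $Q$. By averaging, some class $\Gamma'$ is such that $Z$ has density at least $\mu(Z)$ within $\Gamma'\times\Gamma^{m-s-1}$. At least $3n/4$ rows lie outside $Q$, and in any column they contain at most $n/2$ ones and at most $n/2$ zeros. By symmetry, each value of entry $j$ occurs in at most two thirds of $\Gamma'$.

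Let $Z_1$ be the set of all $z\in\Gamma^{m-s-1}$ such that $(\gamma,z)\in Z$ for some $\gamma\in\Gamma'$. Let $Z_2\subseteq Z_1$ contain those $z$ for which there are $\gamma,\gamma'\in\Gamma'$ with
$$(\gamma,z)\in Z,\qquad(\gamma',z)\in Z,\qquad\gamma_j=0,\qquad\gamma'_j=1.$$
Then $\mu(Z)\le\mu(Z_2)+\frac23\mu(Z_1)$, so one of two cases applies.

- If $\mu(Z_2)\ge\mu(Z)/6$, give each $z\in Z_2$ the Alice bundle of $(\gamma,z)$ and the Bob bundle of $(\gamma',z)$. Replace $Z$ with $Z_2$, set $p_j=s+1$, add $j$ to $Q$, and increment $s$.
- Otherwise, $\mu(Z_1)\ge\frac54\mu(Z)$. Give each $z\in Z_1$ both bundles of some $(\gamma,z)\in Z$ with $\gamma\in\Gamma'$. Replace $Z$ with $Z_1$, increment $s$, and try row $j$ again.

Both cases preserve (8). They also preserve (I4), because all columns in $\Gamma'$ agree on the previously committed rows. Since $s$ increases and stays below $m$, we eventually have $Q=Q^+$, and then (8) is (I5) for $t+1$.

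Finally, restrict each $Y^z$ to the tables with $y(j,\alpha_j)=p_j$ for all $j\in I$. Property 2 of Lemma 3 gives (I3).

*The output.* When the protocol ends, it outputs a triple $(j,i,r)$. Fix $z\in Z$. By (I1), the triple lies in $U^+(u^z,x)\setminus U^-(v^z,y)$ for all $x\in X^z$ and $y\in Y^z$. In particular, $u^z_{j,r}=1$, and $x_j=i$ for all $x\in X^z$.

Since $X^z$ is spread outside $Q$, we have $j\in Q$ and $i=\alpha_j$, so $y(j,i)=p_j$. By (I4), $v^z_{j,p_j}=1$ and $r\ne p_j$. Moreover, if $r>p_j$, then $v^z_{j,r}=u^z_{j,r}=1$. By (6), the triple lies in $U^-(v^z,y)$, a contradiction. □

The second case of Step 3 keeps the number of columns linear in $\kappa$. The protocol can make a column useless to us only by reducing the density of $Z$, and discarding that column recovers part of the loss.

### 4.4 Consequences for Rule Extraction

The next lemma is the familiar balancing of proof trees (see Ullman and Van Gelder 1988), stated as a protocol.

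**Lemma 4.** *Consider a ground program with $S\ge2$ atom occurrences and a fixed goal fact. Alice has a dataset $D$ from which the goal has a proof tree with at most $F\ge2$ nodes. Bob has a dataset $D'$ from which it has none. They can find a fact in $D\setminus D'$ using $O(\log S\cdot\log F)$ bits.*

*Proof.* Split the rules so that bodies have at most two atoms, which changes $S$ and $F$ by constant factors. Call a node of Alice's tree *true* if its fact has a proof tree from $D'$. Alice maintains a connected set $V$ of nodes whose top node is not true, and such that all children of nodes in $V$ that lie outside $V$ are true. Initially, $V$ is the whole tree.

While $|V|>1$, some edge splits $V$ into two parts of size at most $3|V|/4$. Alice names the fact at the lower end of this edge, and Bob says whether it is true. She keeps the upper part if it is, and the lower part otherwise.

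After $O(\log F)$ rounds, one node remains. It is not true but all its children are, so it is not justified by a rule. It is therefore a fact of $D\setminus D'$, and Alice names it. □

**Theorem 3.** *For infinitely many $L$, there are a max-Neural-LP model $\mathcal M$ of depth $L$ and a set $C$ of at most $L^5$ constants such that every program that is $(S,F)$-faithful to $\mathcal M$ over $C$ satisfies*
$$\log S\cdot\log F=\Omega\big(\sqrt{L\log L}\big).$$
*The model has $\delta=2$, and its entries and threshold are rationals with $O(\sqrt{L\log L})$ bits.*

*Proof.* With the parameters of Section 4.1, let $L=nm$. Then both $\kappa$ and $m$ are $\Theta(\sqrt{L\log L})$. Let $M=n2^{m+1}$, $\varepsilon=1/(4M^2)$, and $\beta=1+\varepsilon(K-\frac12)$. The nonzero entries of the tensors are
$$b_{1,\ell,\ell}=1\ \ (\ell\le L+1),\qquad a_{1,1,\ell}=1\ \ (\ell\le L),\qquad a_{1,2,(j-1)m+r}=1+2^r\varepsilon\ \ (j\in[n],\,r\in[m]).$$

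Take constants $c_0,\dots,c_n$, and join $c_{j-1}$ to $c_j$ by $N$ directed paths of $m$ edges through fresh constants. Let $C$ contain all these constants. For a set of triples $U$, the dataset $D_U$ contains $R_1(d,d')$ for every edge from $d'$ to $d$. It also contains $R_2(d,d')$ if this is edge $r$ of path $i$ from $c_{j-1}$ to $c_j$, and $(j,i,r)\in U$.

A run of positive weight for $R_1(c_n,c_0)$ chooses one path for each $j$ and one available fact on each edge. Let $w\le M$ be the sum of the numbers $2^r$ over its $R_2$-facts. The weight of the run is at least $1+\varepsilon w$ and at most
$$e^{\varepsilon w}\le1+\varepsilon w+(\varepsilon w)^2\le1+\varepsilon\big(w+\tfrac14\big).$$
It thus exceeds $\beta$ exactly when $w\ge K$. Hence $R_1(c_n,c_0)\in T_{\mathcal M}(D_U)$ if and only if $\operatorname{val}(U)\ge K$.

A fact in $D_U\setminus D_{U'}$ identifies a triple in $U\setminus U'$. Lemma 4 and Theorem 2 now give $\kappa=O(\log S\cdot\log F)$. □

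A program is *linear* if each body has at most one non-signature atom. The weighted rules of Tena Cucala, Cuenca Grau, and Motik (2022) have this shape.

**Corollary 2.** *For the models and constants of Theorem 3, every faithful program satisfies the following.*

1. *If $S$ is quasi-polynomial in $L$, then $F=2^{\tilde\Omega(\sqrt L)}$.*
2. *If $F$ is quasi-polynomial in $L$, then $S=2^{\tilde\Omega(\sqrt L)}$.*
3. *If the program is linear, then $S=2^{\Omega(L^{1/4})}$.*

*Proof.* The first two claims are immediate. A smallest proof tree of a linear program uses no ground rule twice, so we can take $F=S$. □

If the same tensors are read as a Neural-LP model, Corollary 1 gives a polynomial program with quasi-polynomial proof trees. A sum can imitate the maximum once all weights are raised to a large power, but for these models the resulting weights have exponentially many bits.

We also record the contrast as a statement about graphs. In both parts, the graph is fixed and the input is a subset of its edges.

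**Corollary 3.** *For every acyclic graph with $n$ edges and every $K$, the existence of at least $K$ source–target paths is decided by a monotone circuit of polynomial size and depth $O(\log^3n)$. For some acyclic graphs with $n$ edges and positive integer lengths of at most $n$ bits, and some $K$, the existence of a source–target path of length at most $K$ requires monotone depth $n^{\Omega(1)}$.*

*Proof.* The first claim is Theorem 1 with unit weights. For the second, take the graph in the proof of Theorem 3, with one edge per possible fact. At position $r$ of each path, give the $R_1$-edge length $2^r+2$ and the $R_2$-edge length $2$. The shortest path in $D_U$ then has length equal to a constant minus $\operatorname{val}(U)$, so Theorem 2 applies. Parallel edges can be removed by subdivision. □

## 5 A Matching Upper Bound

We finally show that the exponent in Corollary 2(2) is optimal up to logarithmic factors. The idea is to cut a run into $\sqrt L$ segments, enumerate the rule bodies for each segment, and combine the segments by a threshold formula. We need a version of the construction of Beimel and Weinreb (2006) with small AND-depth.

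**Lemma 5.** *Let $k,G,w\ge2$. Let $E$ be a disjoint union of at most $k$ linearly ordered sets, called chains, each with at most $G$ elements. Let each $e\in E$ have an integer weight $0\le\omega_e<2^w$, and let $K$ be an integer. Some monotone formula of depth $O(\log(kw)\log(kG))$ and AND-depth $O(\log(kw))$ decides $\sum_{e\in D}\omega_e\ge K$ for all $D\subseteq E$ that meet each chain in an initial segment.*

*Proof.* We give a protocol in which Alice holds an accepted set $D$ and Bob a rejected set $D'$. Let $\sigma_t(D)=\sum_{e\in D}\lfloor\omega_e/2^t\rfloor$. Then $\sigma_t(D)\ge K/2^t-kG$ and $\sigma_t(D')<K/2^t$. Alice can therefore send $\min\{\sigma_t(D),\lceil K/2^t\rceil\}$ in $O(\log(kG))$ bits, and Bob can reply in one bit whether $\sigma_t(D)>\sigma_t(D')$.

This inequality holds for $t=0$ and fails for $t=w$. Binary search finds $t$ such that it holds for $t$ and fails for $t+1$. Now $\sigma_t-2\sigma_{t+1}$ counts the elements whose weight has bit $t$ set, so $D$ has more such elements than $D'$.

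A second binary search finds a chain on which $D$ has more such elements than $D'$. In each round, Alice sends her count for half of the remaining chains, and Bob replies with one bit. Alice's last element in the resulting chain is not in $D'$, and she names it. Bob sends $O(\log(kw))$ bits in total. □

**Theorem 4.** *Let $\mathcal M$ be a max-Neural-LP model with real entries, and let $\nu=\delta+L$. There is a constant-free, nonrecursive program that, for every finite set $C$ of constants, is $(S,F)$-faithful to $\mathcal M$ over $C$ with*
$$S=|C|^{O(\sqrt L)}\cdot2^{O(\sqrt L\log^2\nu)}\qquad\text{and}\qquad F=\nu^{O(1)}.$$

*Proof.* Fix $h$. Since $\beta\ge0$, we can ignore runs that use a zero entry. A run uses each entry in (1) at most once. After taking logarithms, whether its weight exceeds $\beta$ is thus a linear threshold function of the set of entries it uses. If $\beta=0$, this function is constant.

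Every linear threshold function of $p$ Boolean variables has an integer representation with $O(p\log p)$ bits per coefficient (Muroga 1971). We can therefore assign to the nonzero entries integer *values* of $\nu^{O(1)}$ bits, so that a run has weight above $\beta$ exactly when its values sum to at least some integer $K$.

Let $g=\lceil\sqrt L\rceil$. Every run with at least one step splits into $k\le g$ nonempty segments of at most $g$ steps. We treat separately each of the at most $(L+1)^g$ sequences $0=q_0<\dots<q_k\le L$ of layers at the segment boundaries.

A *$j$-segment* specifies the layers and predicates of at most $g$ steps from $q_{j-1}$ to $q_j$, using only nonzero entries. There are at most $G=(\delta L+1)^g$ of them. Let $V_j$ be the set of their total values. We skip the sequence if some $V_j$ is empty or if $b_{h,L+1,q_k+1}=0$.

For each $v\in V_j$, introduce a binary predicate $P_{j,v}$. It is defined by one chain rule for each $j$-segment of value at least $v$, whose body lists the predicates of that segment. Let $\psi$ be the conjunction of the atoms $P_{j,\min V_j}(x_j,x_{j-1})$ for $j\in[k]$.

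Suppose that $x_0,\dots,x_k$ satisfy $\psi$. The best value of a run through these constants, with the chosen boundary layers, is a fixed integer plus
$$\sum_{j=1}^k\ \sum_{v\in V_j\setminus\{\min V_j\}}(v-v^-)\cdot\big[P_{j,v}(x_j,x_{j-1})\big],$$
where $v^-$ is the predecessor of $v$ in $V_j$ and the brackets denote truth values. For each $j$, the true atoms form an initial segment. So Lemma 5 gives a formula that compares this value with $K$, with depth $O(g\log^2\nu)$ and AND-depth $O(\log\nu)$.

Turn each gate of the formula into a predicate with arguments $x_0,\dots,x_k$, and add $\psi$ to the bodies of the rules for the leaves. Derive $R'_h(x_k,x_0)$ from the predicate of the root. To handle runs without steps, if $b_{h,L+1,1}>\beta$, add the rules $R'_h(x,x)\leftarrow R_i(x,y)$ and $R'_h(x,x)\leftarrow R_i(y,x)$ for all $i$.

The program derives exactly the model's predictions. It has $2^{O(g\log^2\nu)}$ rules, each with $O(g)$ atoms and variables. By the bounds on depth and AND-depth, its proof trees have $\nu^{O(1)}$ nodes. □

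Suppose that the numbers of predicates and constants are polynomial in $L$, and that proof trees may be quasi-polynomial. By Theorems 3 and 4, the smallest faithful program for a max-Neural-LP model then has worst-case ground size $2^{\tilde\Theta(\sqrt L)}$.

## 6 Conclusion and Future Work

The existence of a faithful program and its cost depend on different features of a model. Replacing sums with maxima guarantees one program for all datasets. Over a given set of constants, however, sums admit polynomial programs with quasi-polynomial proof trees, whereas maxima need programs of size $2^{\tilde\Theta(\sqrt L)}$ for such proof trees.

These results are asymptotic, and the programs of Section 3 are not designed for human reading. The lower bound concerns exact faithfulness and uses weights whose precision grows with $L$. It counts the nodes of proof trees, so it does not apply to proofs that share repeated subproofs.

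Three questions remain open here: whether the proof trees in Corollary 1 can be made polynomial, what the exact logarithmic factors between Theorems 3 and 4 are, and how the lower bound depends on the precision of the weights.
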